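# Correlated Gaussian Mixtures with Unknown Covariance: Efficient Community Recovery Below the Matching Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Two databases hold $d$-dimensional attribute vectors of the same $n$ users. The two records of a user share a community mean, their Gaussian noise vectors have correlation $\rho$, and the second database is shuffled. For isotropic noise, Yang and Chung showed that matching the databases lowers the signal strength needed for community recovery by a constant factor. We let the noise covariance be unknown. Efficient clustering of one database is then believed to require $d^{r-o(1)}$ users for some mixtures of $r$ communities. We show that the shuffled copy removes this obstacle, even at correlations where no positive fraction of the users can be matched.

Let $n=d^{\kappa+o(1)}$ with fixed $\kappa>1$, let the means have Mahalanobis norm at most $d^{o(1)}$, and let $\rho$ stay away from $1$. We find an explicit threshold $\beta_*(\kappa)\in[1,2)$ for $d\rho^2/\log d$, whereas matching requires this ratio to reach $2\kappa$. Above $\beta_*(\kappa)$, the noise covariance can be estimated in $O(n^2d)$ operations. Any fixed number of communities with weights bounded below and squared separation $(8+\epsilon)\log n$ can then be recovered exactly in $O(n^2d\log^2n)$ operations.

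Below $\beta_*(\kappa)$ we prove three converses. The covariance cannot be estimated uniformly over mixing laws. For every fixed $r>\kappa$, low-degree tests cannot detect certain well-separated mixtures of $r$ communities. Finally, an efficient clustering algorithm for these mixtures would give a subexponential-time test for them from a single database.

## I. Introduction

When the same users appear on two platforms, the data of one platform may help to find communities on the other. The difficulty is that the second dataset is often anonymized. Rácz and Sridhar [2] studied this question for correlated Stochastic Block Models. Gaudio, Rácz and Sridhar [3] found the exact threshold by matching all but a small set of users. Yang and Chung [1] brought node attributes into the problem through correlated Gaussian Mixture Models (CGMMs). They match the two databases and average the two records of each user. This multiplies the required signal strength by $(1+\rho)/2$.

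In these results the gain is a constant factor, and it is obtained after almost all users have been identified. Among the open problems of [1] are whether matching is needed, what happens with more communities, and what can be done efficiently.

We study these questions when the noise covariance is unknown. The main obstacle to clustering is then computational. Two symmetric communities can be recovered from nearly $d$ samples by exhaustive search, but the known efficient algorithms need about $d^2$ [4]. For $r$ communities, there are mixtures that agree with a single Gaussian on their first $2r-1$ moments, and the apparent sample complexity is $d^{\Omega(r)}$ [6].

An anonymous copy changes this. With correlation $\rho=\sqrt{2\log d/d}$, we show that $d^{1+\epsilon}$ users suffice for every fixed $r$, under the assumptions of Theorem 3. At this correlation, every estimator mismatches almost all users. More generally, we determine the correlation at which the copy starts to reveal the noise covariance, and we give evidence that efficient clustering has the same threshold.

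### A. Models

**1) Correlated Gaussian Mixture Models with unknown covariance.** Let $\nu$ be a probability measure on $\mathbb R^d$, let $\Sigma$ be positive definite, and let $\rho\in[0,1)$. Independently for each user $i\in[n]$, draw a mean $m_i\sim\nu$. Independently of $m_i$, draw jointly Gaussian vectors $z_i,z_i'\sim\mathcal N(0,I)$ with $\mathbb E z_iz_i'^\top=\rho I$. The two *records* of user $i$ are
$$x_i=m_i+\Sigma^{1/2}z_i,\qquad y_i'=m_i+\Sigma^{1/2}z_i'.\tag{1}$$
Let $X$ and $Y'$ have these records as rows. We observe $X$ and $Y$, where row $\pi_*(i)$ of $Y$ is $y_i'$ and $\pi_*$ is an independent uniform permutation. We write $(X,Y)\sim\mathrm{CGMMs}(n,\nu,\Sigma,\rho)$.

Throughout the paper $d\to\infty$, and we assume
$$n=d^{\kappa+o(1)}\ \text{ for a fixed }\kappa>1,\qquad \frac{d\rho^2}{\log d}\to\beta\in[0,\infty],\qquad \limsup\rho<1,\tag{2}$$
$$R:=\sup_{m\in\operatorname{supp}\nu}m^\top\Sigma^{-1}m\le d^{o(1)}.\tag{3}$$
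Exact recovery becomes possible at signal strength of order $\log n$, which (3) allows.

The model *has $r$ communities* if $\nu$ has atoms $\mu_1,\dots,\mu_r$ with weights $w_1,\dots,w_r\ge w_0$, where $r$ and $w_0>0$ are fixed. The label $\sigma_i$ is then defined by $m_i=\mu_{\sigma_i}$, and the separation is
$$\Delta:=\min_{k\ne l}\|\Sigma^{-1/2}(\mu_k-\mu_l)\|.$$
An algorithm achieves *exact community recovery* if it outputs the true partition of the rows of $X$ with probability $1-o(1)$. The CGMM of [1], with uniformly random labels, is the case of means $\pm\mu$ and $\Sigma=I$.

**2) Parallel pancakes.** Our computational lower bounds use the construction of [6]. Fix $r\ge2$. Let $\Xi$ have the Gauss–Hermite quadrature law, which has $r$ atoms and the same first $2r-1$ moments as $\mathcal N(0,1)$. For a unit vector $v$, take
$$m_i=\sqrt{1-\varsigma^2}\,\Xi_i\,v,\qquad \Sigma=I-(1-\varsigma^2)vv^\top,\tag{4}$$
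where the $\Xi_i$ are independent copies of $\Xi$, $\varsigma\to0$ and $\varsigma=d^{-o(1)}$. This model has $r$ communities, and both $\Delta^2$ and $R$ are of order $\varsigma^{-2}$. For $r=2$ it is a linear image of the model of [1].

Let $\mathsf M_v$ be the law of one record and $P_v$ the law of $(X,Y)$. Let $P$ be the average of $P_v$ over a uniformly random $v$. Let $Q$ be the law $\mathrm{CGMMs}(n,\delta_0,I,\rho)$, which has the same noise correlation but no communities.

### B. Prior Works

Table I lists the relevant thresholds, with lower-order terms omitted.

**Table I. Requirements for several tasks in high dimension.**

| Task | Requirement | Source |
|---|---|---|
| Detecting that two Gaussian databases are dependent | $d\rho^2\to\infty$ | [17], [18] |
| Matching a positive fraction of the users | $d\rho^2>2\log n$ | [12], [13] |
| Matching all users | $d\rho^2>4\log n$ | [1], [11] |
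| Efficient clustering from $X$ alone, two symmetric communities, unknown $\Sigma$ | $n\ge d^{2}$ | [4], [5] |
| Estimating $\Sigma$, and efficient clustering for any fixed $r$ | $d\rho^2>\beta_*(\kappa)\log d$ | this paper |

**1) Clustering with unknown covariance.** Davis, Díaz and Wang [4] identified the gap between $d$ and $d^2$ samples for two communities. Mao and Wein [5] proved a corresponding low-degree lower bound. For many communities, there are statistical query lower bounds [6], [9] and cryptographic lower bounds [7]. The algorithms of [8] have exponents that grow as the smallest weight decreases. Lattice methods overcome the gap for degenerate covariances [10], which (3) excludes.

**2) Paired data.** If the pairing is known, the differences $x_i-y_i'$ reveal $\Sigma$ up to scale. Same-community pairs are used in this spirit in relevant component analysis [14] and in multi-view clustering [15]. Those methods require the pairs.

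**3) Inference without matching.** Estimation from a sample with a lost pairing goes back at least to [16]. Dependence can be detected far below the matching threshold [17], [18], and Tamir [19] studied a test that counts highly correlated pairs of rows. Gong, Wu and Xu [20] showed that the coefficients of a low-dimensional shuffled regression can be estimated when the permutation cannot. Low-degree bounds for recovering hidden permutations appear in [24]. We know of no earlier result in which an unmatchable copy removes a computational barrier to clustering.

### C. Our Contributions

Define
$$\beta_*(\kappa):=\begin{cases}\big(\sqrt{4\kappa-2}-\sqrt{2\kappa-2}\big)^2,&1<\kappa\le 3/2,\\[2pt] 1,&\kappa\ge3/2.\end{cases}\tag{5}$$
This function falls from $2$ to $1$, whereas the matching threshold $\beta=2\kappa$ increases. So adding users makes matching harder, but never raises the correlation that our algorithms need. Under (2) and (3) we prove the following.

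- If $\beta>\beta_*(\kappa)$, an explicit estimator recovers $\Sigma$ for every mixing law (Theorem 1). If $\beta<\beta_*(\kappa)$, no estimator does (Theorem 2).
- If $\beta>\beta_*(\kappa)$, a model with $r$ communities and $\Delta^2\ge(8+\epsilon)\log n$ can be clustered exactly in $O(n^2d\log^2n)$ operations (Theorem 3).
- If $\beta<\beta_*(\kappa)$ and $r>\kappa$, no test of degree $d^{c}$ separates $P$ from $Q$, for some $c>0$ (Theorem 4). This covers two communities whenever $1<\kappa<2$.
- If $\beta<\beta_*(\kappa)$, an efficient clustering algorithm for $P$ gives a subexponential-time test for one database (Theorem 5). Under a hardness hypothesis for that problem, the threshold is therefore sharp for all efficient algorithms when $r$ is a large enough constant.

### D. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\gamma$ for $\mathcal N(0,I_d)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-C})$ for every fixed $C$. We write $\xi=\tilde O(\xi')$ if, for every fixed $\epsilon>0$, $\|\xi\|\le d^\epsilon\xi'$ w.o.p. Such bounds survive union bounds over polynomially many identically distributed quantities. Positive constants $c,C$ may change from line to line.

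We also put
$$g_*:=\min\{1,\sqrt{2\kappa-2}\},\qquad \tau:=\sqrt{2+2g_*^2},\qquad\text{so that}\quad \sqrt{\beta_*(\kappa)}=\tau-g_*.\tag{6}$$

## II. Estimating the Noise Covariance

List the rows of both databases as $u_1,\dots,u_{2n}$. Set $\chi_a=+1$ if $u_a$ comes from $X$, and $\chi_a=-1$ otherwise. With $t:=\tau\sqrt{\log d}$, define
$$\hat S:=\frac1{2n}\sum_a u_au_a^\top,\qquad \varphi(\zeta):=\min\{1,e^{t(\zeta-t)}\},\qquad \hat\varphi_{ab}:=\varphi\Big(\frac{u_a^\top\hat S^{-1}u_b}{\sqrt d}\Big),\tag{7}$$
$$T:=-\sum_{a<b}\chi_a\chi_b\,\hat\varphi_{ab}\,(u_a-u_b)(u_a-u_b)^\top,\qquad \hat\Sigma:=\frac{d\,T}{\operatorname{tr}(\hat S^{-1}T)}.\tag{8}$$
Thus $T$ adds the weighted differences across the two databases and subtracts those within each database. It is a matrix-valued relative of the kernel two-sample statistic [21].

The estimator does not use $\nu$ or $\rho$. The matrix $T$ is obtained by multiplying a signed $2n\times2n$ Laplacian by the data matrix on both sides, so it takes $O(n^2d)$ operations.

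**Theorem 1 (Achievability for Covariance Estimation).** *Let $(X,Y)\sim\mathrm{CGMMs}(n,\nu,\Sigma,\rho)$ satisfy (2) and (3). If $\beta>\beta_*(\kappa)$, there is $c=c(\kappa,\beta)>0$ such that w.o.p.*
$$\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I\|\le d^{-c}.$$

**Theorem 2 (Impossibility for Covariance Estimation).** *Assume (2) with $\beta<\beta_*(\kappa)$. For every estimator $\tilde\Sigma(X,Y)$, there are $\nu$ and $\Sigma$ satisfying (3) for which, with probability $1-o(1)$,*
$$\|\Sigma^{-1/2}\tilde\Sigma\,\Sigma^{-1/2}-I\|\ge1/10.$$

The mixing laws in Theorem 2 are continuous. For well-separated communities the obstruction is computational, and we treat it next.

## III. Exact Community Recovery

### A. Recovery without Matching

**Theorem 3 (Achievability for Efficient Community Recovery).** *Let $(X,Y)\sim\mathrm{CGMMs}(n,\nu,\Sigma,\rho)$ satisfy (2) and (3) and have $r$ communities. Suppose that*
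$$\beta>\beta_*(\kappa)\qquad\text{and}\qquad \Delta^2\ge(8+\epsilon)\log n$$
*for a fixed $\epsilon>0$. Then a randomized algorithm that knows only $r$ and $\kappa$ achieves exact community recovery in $O(n^2d\log^2n)$ operations.*

**Remark 1 (The separation condition).** For equally likely means $\pm\mu$, the condition is $\mu^\top\Sigma^{-1}\mu\ge(2+\epsilon/4)\log n$. This is the exact recovery threshold of one database with all parameters known [4]. We do not claim that the constant is optimal when $Y$ is available. Indeed, [1] lowers it when $\Sigma$ is known and exact matching is possible.

The next statement is known for databases without communities; see [13] and the work of Wee, Yang, Fan and Mao cited there. Section VII gives a short proof for our model.

**Proposition 1 (Impossibility for Partial Matching).** *Assume (2), and let the model have $r$ communities. If $\beta<2\kappa$, every estimator of $\pi_*$ is correct on $o(n)$ users in expectation. This holds even if it knows all parameters and all labels.*

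Since $\beta_*(\kappa)<2<2\kappa$, Theorem 3 and Proposition 1 apply together on a nonempty interval of $\beta$ for every $\kappa>1$.

### B. Computational Lower Bounds

Recovering the communities under $P$ is at least as hard as distinguishing $P$ from $Q$. To see this, consider a labeling $\sigma:[n]\to[r]$. Let $\bar x_k$ be the average of the rows of $X$ with label $k$, and put
$$W(\sigma):=\lambda_{\min}\Big(\frac1n\sum_i(x_i-\bar x_{\sigma_i})(x_i-\bar x_{\sigma_i})^\top\Big).$$

**Lemma 1.** *If the rows of $X$ are independent with law $\gamma$, then with probability $1-o(1)$ every labeling has $W(\sigma)\ge1/(32r^2)$. If they are independent with law $\mathsf M_v$, the true labeling has $W(\sigma)\to0$ in probability.*

A function of $(X,Y)$ has *degree at most $D$* if it is a finite sum of functions in $L^2(Q)$, each depending on at most $D$ of the $2n$ rows. This is the coordinate degree of [23], with rows as coordinates. The class contains all polynomials of degree at most $D$.

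**Theorem 4 (Low-Degree Impossibility).** *Assume (2) with $\beta<\beta_*(\kappa)$, and fix an integer $r>\kappa$. There is $c>0$ such that, for all large $d$, every $f$ of degree at most $d^c$ satisfies*
$$|\mathbb E_Pf-\mathbb E_Qf|\le d^{-c}\sqrt{\operatorname{Var}_Qf}.$$

For $\beta>\beta_*(\kappa)$, a function of constant degree does separate $P$ from $Q$ (Remark 2 in Section VI). So for $r>\kappa$, the low-degree threshold is exactly $\beta_*(\kappa)$.

Our last theorem applies to arbitrary algorithms.

**Theorem 5 (Reduction from a Single Database).** *Assume (2) with $\beta<\beta_*(\kappa)$. There is $\theta=\theta(\kappa,\beta)<1$ with the following property for every fixed $r\ge2$. Suppose that an algorithm with running time $\mathsf T$ achieves exact community recovery under $P$. Then a test with running time $(\mathsf T+d^{O(1)})\exp(d^\theta)$ distinguishes $\gamma$ from $\mathsf M_v$, for a uniformly random $v$, with vanishing error. The test uses $n+\lceil d^{\kappa+2}\rceil$ independent samples.*

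The exponent $\theta$ does not depend on $r$. This makes the following unproved hypothesis applicable.

**Hypothesis 1.** For all $C,\delta>0$ there is $r$ such that, with $\varsigma=1/\log d$ and uniformly random $v$, no test running in time $\exp(d^{1-\delta})$ distinguishes $\gamma$ from $\mathsf M_v$ with vanishing error from $d^C$ independent samples.

The hypothesis is in line with the statistical query bounds of [6]. It is also what the low-degree heuristic predicts: the squared advantage of degree $D$ is at most $\sum_{k\ge1}\big(d^{C+o(1)}(2rD/d)^r\big)^k$, which vanishes for $D=d^{1-\delta}$ and $r>C/\delta$.

**Corollary 1.** *Assume Hypothesis 1 and (2) with $\beta<\beta_*(\kappa)$. For every $\delta>0$ there is a fixed $r$ such that no algorithm running in time $\exp(d^{1-\delta})$ achieves exact community recovery under $P$ with $\varsigma=1/\log d$.*

*Proof.* Combine Theorem 5 with Hypothesis 1, taking $C=\kappa+3$ and replacing $\delta$ by a positive number below $\min\{\delta,1-\theta\}$. ∎

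These instances satisfy every assumption of Theorem 3 except the one on $\beta$.

## IV. Outline of the Proof

### A. Proof Sketch of Theorems 1 and 3

The sum (8) contains each true pair once, with a positive sign. In a true pair the community mean cancels, and the weight $\varphi$ barely distorts the covariance of the difference. The true pairs therefore contribute a multiple of $\Sigma$ of size $np_1$, where $p_1$ is their mean weight.

The false pairs may have a far larger total weight. However, exchanging the two records of one user preserves the law of the data and reverses the sign of every false pair involving that user. The false pairs thus form a matrix Rademacher chaos. Its norm is about $d+n\sqrt{dp_0}$, where $p_0=e^{-t^2/2}$.

We need $np_1\gg d$ and $p_1^2\gg dp_0$. With the value of $\tau$ in (6), both hold when $\beta>\beta_*(\kappa)$. Once $\Sigma$ is estimated, clustering reduces to a problem in dimension at most $r$.

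### B. Proof Sketch of Theorems 2, 4 and 5

Below the threshold, the mutual information between the two shuffled databases is at most $d^{1-c}$. This is too little to locate a direction in $\mathbb R^d$, which gives Theorem 2. It also means that a random subsample of independent records imitates a correlated copy with probability at least $\exp(-d^{1-c'})$, which gives Theorem 5.

In Theorem 4 the null law $Q$ is not a product measure. Its two databases can be detectably dependent, and its density is a permanent. Revealing $\pi_*$ would restore independence, but it would make the problem easy.

We expand $f$ over the true pairs nonetheless, and use the fact that $f$ is unchanged when two users exchange partners. This *switching identity* bounds the part of each component that couples partners by the next component of the expansion. Iterating shows that such a part costs almost a factor $n$ more in variance than it would with $\pi_*$ known.

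## V. Discussion and Open Problems

A shuffled database can reveal the noise covariance while revealing the identity of only a vanishing fraction of its users. Several questions remain.

**1) The critical window.** We do not treat $\beta=\beta_*(\kappa)$, or $n$ proportional to $d$.

**2) Hardness for two communities.** For small $r$, our evidence is the low-degree bound. A polynomial-time version of Theorem 5 would give hardness for two communities from the single-database problem.

**3) More general mixtures.** Theorem 1 allows any number of communities, but Theorem 3 takes $r$ fixed. Both use (3), and both use that the two records of a user are exchangeable.

**4) More copies.** With three or more databases, one can weight tuples of records. We do not know the resulting threshold.

## VI. Proof of Theorem 1: Achievability of Covariance Estimation

We prove a slightly more general statement, which Section VIII needs. Fix $\alpha\in(0,1]$ and keep each record independently with probability $\alpha$. Restrict the sums in (7) and (8) to kept records, and replace $2n$ in (7) by $n':=2\alpha n$. We show that the conclusion of Theorem 1 still holds.

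The estimator is equivariant under invertible linear maps. We may therefore assume
$$S:=\mathbb Ex_1x_1^\top=\Sigma+\int mm^\top d\nu=I.$$
Then $\Sigma\preceq I$, so $\|m\|^2\le R$ on the support of $\nu$. Since also $mm^\top\preceq R\Sigma$,
$$\|\Sigma^{-1}\|\le1+R,\qquad d-R\le\operatorname{tr}\Sigma\le d.\tag{9}$$

Let $x,y$ be the records of one user, and let a vector $e$ and a matrix $M$ be independent of that user. Condition on the user's mean. Gaussian tails and the Hanson–Wright inequality [26] give
$$\langle x,e\rangle=\tilde O(\|e\|),\qquad \|x\|^2=d+\tilde O(\sqrt d),\qquad x^\top My=\rho\operatorname{tr}(M\Sigma)+\tilde O(\|M\|\sqrt d).\tag{10}$$

Put $\eta:=\sqrt{d/n}$, which is polynomially small in $d$. Lemma 12(a), with one summand per user, gives
$$\|\hat S-I\|=\tilde O(\eta).\tag{11}$$
Whenever we use Lemma 12(a), we first discard the summands containing a vector of squared norm above $2d$. W.o.p. nothing is discarded, and the expectation changes by $e^{-\Omega(d)}$.

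Let $\varphi_{ab}:=\varphi(\langle u_a,u_b\rangle/\sqrt d)$. We call the argument of $\varphi$ the *score* of the pair.

**Lemma 2.** *For all kept $a\ne b$, we have $\log(\hat\varphi_{ab}/\varphi_{ab})=\tilde O(\sqrt\eta)$.*

*Proof.* Let the columns of $U$ be the kept records of the user who owns $u_a$. Put $S_0:=\hat S-UU^\top/n'$ and $G:=U^\top S_0^{-1}U$. The matrix $S_0$ is independent of this user. By (10) and (11), $\|S_0^{-1}-I\|=\tilde O(\eta)$ and $\|G/n'\|=\tilde O(\eta^2)$. Moreover,
$$U^\top\hat S^{-1}=(I+G/n')^{-1}U^\top S_0^{-1}.\tag{12}$$

Suppose that $u_b$ belongs to another user. Then (10) gives $U^\top(S_0^{-1}-I)u_b=\tilde O(\eta\sqrt d)$ and $U^\top u_b=\tilde O(\sqrt d)$. By (12), the two scores differ by $\tilde O(\eta)$. The claim follows because $\log\varphi$ is $t$-Lipschitz.

Suppose instead that $u_b$ belongs to the same user. Then (12) gives $u_a^\top\hat S^{-1}u_b=G_{12}/\det(I+G/n')$. By (10),
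$$\langle u_a,u_b\rangle=\rho d+\tilde O(\sqrt d),\qquad G_{12}=\langle u_a,u_b\rangle+\tilde O\big(\eta(\rho d+\sqrt d)\big).$$
So the two scores differ by $\tilde O(\eta(1+\rho\sqrt d))$. This proves the claim if $\rho\sqrt d\le\eta^{-1/2}$. Otherwise both scores exceed $t$ w.o.p., and both weights equal $1$. ∎

Put $p_0:=e^{-t^2/2}=d^{-1-g_*^2}$. Let $\deg(a)$ be the sum of $\varphi_{ab}$ over all records $u_b$ of other users.

**Lemma 3.** *We have $\max_a\deg(a)=\tilde O(1+np_0)$ and $\sum_a\deg(a)=\tilde O(1+n^2p_0)$.*

*Proof.* Let $\bar\varphi(u):=\mathbb E\,\varphi(\langle u,u'\rangle/\sqrt d)$, where $u'$ is a fresh record. Since $\varphi(\zeta)\le e^{t(\zeta-t)}$ and $\Sigma\preceq I$,
$$\bar\varphi(u)\le \exp\Big(-t^2+\frac{t^2\|u\|^2}{2d}\Big)J(u),\qquad J(u):=\int e^{t\langle u,m\rangle/\sqrt d}\,d\nu(m).$$
For $p=d^{1/4}$, Jensen's inequality gives
$$\mathbb EJ(u_a)^p\le\exp\Big(\frac{ptR}{\sqrt d}+\frac{p^2t^2R}{2d}\Big)\le2.$$
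Thus $J(u_a)\le2$ w.o.p. By (10), w.o.p. every record is *typical*, meaning that $\bar\varphi(u_a)\le4p_0$.

Given a typical $u_a$, the quantity $\deg(a)$ is a sum of $n-1$ independent variables in $[0,2]$, each of mean at most $8p_0$. Bernstein's inequality proves the first bound.

For the second, let $\xi_j$ be the total weight between the records of user $j$ and the typical records of users $1,\dots,j-1$. Given those users, $\xi_j$ has mean at most $16np_0$. Fix $\epsilon>0$ and put $B:=d^\epsilon(1+np_0)$. Apply $e^x\le1+2x$, valid on $[0,1]$, one user at a time. This gives
$$\mathbb E\exp\Big(\sum_j\frac{\min\{\xi_j,B\}}B\Big)\le\exp\Big(\frac{32n^2p_0}B\Big).$$
Hence $\sum_j\min\{\xi_j,B\}\le32n^2p_0+B\log^2d$ w.o.p. Also w.o.p., all $\xi_j\le B$ and $\sum_a\deg(a)=2\sum_j\xi_j$. ∎

**Lemma 4.** *Simultaneously for all weights $c_a\ge0$,*
$$\Big\|\sum_ac_au_au_a^\top\Big\|=\tilde O\Big(d\max_ac_a+\sum_ac_a\Big).$$

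*Proof.* A fixed set of $j$ rows of $X$ forms a matrix of norm at most $\sqrt{jR}+\sqrt d+\sqrt j+\sqrt j\log n$, except with probability $e^{-j\log^2n/2}$. This is the standard bound for the norm of a Gaussian matrix [26]. The same holds for $Y'$.

A union bound gives $\|\sum_{a\in A}u_au_a^\top\|=\tilde O(d+|A|)$ simultaneously for all sets $A$. Apply this to $A=\{a:c_a>h\}$ and integrate over $0\le h\le\max_ac_a$. ∎

For the records $x,y$ of one user, write
$$\zeta:=\frac{\langle x,y\rangle}{\sqrt d},\qquad x-y=\sqrt{2(1-\rho)}\,\Sigma^{1/2}\xi,\qquad p_1:=\mathbb E\varphi(\zeta).$$
Then $\xi\sim\gamma$, and $\xi$ is independent of $x+y$. Put $g:=\max\{\tau-\sqrt\beta,0\}$. By (6), the assumption $\beta>\beta_*(\kappa)$ gives $g<g_*$.

**Lemma 5.** *We have $p_1\ge d^{-g^2/2-o(1)}$. For large $d$, also $\|\mathbb E[\varphi(\zeta)\xi\xi^\top]-p_1I\|\le2tp_1/\sqrt d$.*

*Proof.* Given $x$ and the mean $m$, the score $\zeta$ is Gaussian. Its mean and variance are
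$$\frac{\rho\|x\|^2+(1-\rho)\langle x,m\rangle}{\sqrt d}\qquad\text{and}\qquad\frac{(1-\rho^2)\,x^\top\Sigma x}{d}.$$
With probability $1-o(1)$, these are $(1+o(1))\rho\sqrt d$ and $(1+o(1))(1-\rho^2)$. If $\beta=\infty$, then $\mathbb P(\zeta\ge t)\to1$. If $\beta<\infty$, then $\rho\to0$, and the Gaussian tail gives $\mathbb P(\zeta\ge t)\ge d^{-g^2/2-o(1)}$. In both cases, $p_1\ge\mathbb P(\zeta\ge t)$.

Next, $4\sqrt d\,\zeta=\|x+y\|^2-2(1-\rho)\xi^\top\Sigma\xi$. Gaussian integration by parts in $\xi$ gives
$$\Gamma:=\mathbb E[\varphi(\zeta)\xi\xi^\top]=p_1I-\frac{1-\rho}{\sqrt d}\,\Sigma\;\mathbb E[\varphi'(\zeta)\xi\xi^\top].$$
Since $0\le\varphi'\le t\varphi$, we get $\|\Gamma-p_1I\|\le t\|\Gamma\|/\sqrt d$. This implies the second claim. ∎

*Proof of Theorem 1.* Write $T=T_1-Z$. Here $T_1$ collects the terms of (8) in which both records belong to one user. The rest is $Z=\sum_{i<j}H_{ij}$, where
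$$H_{ij}:=\sum_{a,b}\chi_a\chi_b\,\hat\varphi_{ab}(u_a-u_b)(u_a-u_b)^\top$$
and $a,b$ range over the kept records of users $i,j$ respectively.

*False pairs.* Exchange the two records of user $i$ between the databases, together with their indicators of being kept. This preserves the joint law and $\hat S$, and it changes the sign of $H_{ij}$ for every $j$. So $Z$ has the law of $\sum_{i<j}\epsilon_i\epsilon_jH_{ij}$, where the $\epsilon_i$ are independent uniform signs, independent of the data.

By (10) and Lemmas 2 and 3,
$$\max_i\sum_{j\ne i}\|H_{ij}\|=\tilde O(d+dnp_0).$$
For symmetric matrices, $(A_1+\dots+A_4)^2\preceq4\sum_kA_k^2$. Since $\hat\varphi_{ab}^2\le2\varphi_{ab}$ w.o.p., it follows that
$$\sum_{i\ne j}H_{ij}^2\preceq Cd\sum_a\deg(a)\,u_au_a^\top.$$
By Lemmas 3 and 4 and $d\le n$, the right side has norm $\tilde O(d^2+dn^2p_0)$. Now apply Lemma 13 conditionally on the data, with arbitrarily large fixed $p$. Markov's inequality and $dp_0\le1$ give
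$$\|Z\|=\tilde O\big(d+n\sqrt{dp_0}\big).\tag{13}$$

*True pairs.* Sum over the users whose records are both kept. Lemma 12(a) gives
$$\sum_i\varphi(\zeta_i)\xi_i\xi_i^\top=\alpha^2n\Gamma+\tilde O\big(d+\sqrt{dnp_1}\big).$$
The summands are positive semidefinite. By Lemma 2, using the empirical weights therefore changes this sum by at most $\tilde O(\sqrt\eta)$ times its norm.

*Conclusion.* By Lemma 5 and $\kappa-1\ge g_*^2/2$,
$$\frac d{np_1}\le d^{-(g_*^2-g^2)/2+o(1)},\qquad \frac{dp_0}{p_1^2}\le d^{-(g_*^2-g^2)+o(1)}.$$
Since $1-\rho$ is bounded below, (13) and Lemma 5 give, w.o.p.,
$$\Big\|\frac{T}{2(1-\rho)\alpha^2np_1}-\Sigma\Big\|=\tilde O\Big(\sqrt\eta+\frac1{\sqrt d}+\sqrt{\frac d{np_1}}+\frac{\sqrt{dp_0}}{p_1}\Big)\le d^{-c}.\tag{14}$$
By (9), (11) and (14), $\operatorname{tr}(\hat S^{-1}T)/d=2(1-\rho)\alpha^2np_1(1+O(d^{-c}))$. Hence $\|\hat\Sigma-\Sigma\|=O(d^{-c})$. As $\|\Sigma^{-1}\|\le d^{o(1)}$, the theorem follows with a smaller $c$. ∎

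**Remark 2 (A constant-degree test above the threshold).** Let $\beta>\beta_*(\kappa)$ and $\alpha=1$. Under $P_v$ and $Q$ we have $S=I$, so we may form $T$ with $I$ in place of $\hat S$. Its entries then have degree two, and (14) still holds.

The two laws of a pair can be coupled to differ only along $v$, which changes the score by $\tilde O(d^{-1/2})$. So their values of $p_1$ have ratio $1+o(1)$. For a fixed integer $j>1/c$, take
$$f:=\operatorname{tr}\Big[\Big(T-\frac{\operatorname{tr}T}dI\Big)^{2j}\Big].$$
This function has degree at most $4j$ and polynomially bounded moments. By (14), $f/(2(1-\rho)np_1)^{2j}$ converges in $L^2$ to $1$ under $P$ and to $0$ under $Q$.

## VII. Proof of Theorem 2: Impossibility of Covariance Estimation

Let $q$ be the law of $(z_1,z_1')$, and let $L$ be its density with respect to $\gamma\otimes\gamma$. Under $(x,y)\sim q$, the vectors
$$u_+:=\frac{x+y}{\sqrt{2(1+\rho)}},\qquad u_-:=\frac{x-y}{\sqrt{2(1-\rho)}}\tag{15}$$
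are independent with law $\gamma$. Moreover,
$$\log L=-\frac d2\log(1-\rho^2)+\frac\rho2\big(\|u_+\|^2-\|u_-\|^2\big).$$
Hence, for $\beta<\infty$ and bounded $s\ge0$,
$$\mathbb E_qL^s=(1-\rho^2)^{-ds/2}(1-s^2\rho^2)^{-d/2}=d^{\beta s(1+s)/2+o(1)}.\tag{16}$$
Define $E(s):=(1-s)\kappa+\beta s(1+s)/2$, so that $n^{1-s}\mathbb E_qL^s=d^{E(s)+o(1)}$.

**Lemma 6.** *Let $s_*:=g_*/\sqrt{\beta_*(\kappa)}\in(0,1]$. If $\beta<\beta_*(\kappa)$, then $E(s_*)<1$.*

*Proof.* If $\kappa\ge3/2$, then $s_*=1$ and $E(1)=\beta<1$. Otherwise put $a=\sqrt{\beta_*(\kappa)}$. Squaring $a+g_*=\tau$ gives $a^2+2ag_*=2+g_*^2=2\kappa$. At $\beta=a^2$ we therefore have
$$E(s_*)=\kappa-\frac{g_*}a\cdot\frac{a^2+2ag_*}2+\frac{ag_*+g_*^2}2=\kappa-\frac{g_*^2}2=1.$$
Finally, $E(s_*)$ is strictly increasing in $\beta$. ∎

The next lemma applies the standard soft-covering estimate [22] one row at a time.

**Lemma 7.** *Let $(a,b)$ have density $L'$ with respect to the product of its marginals. Let $a_1,\dots,a_N$ be independent copies of $a$, and let $\iota:[n]\to[N]$ be an independent uniform injection. Given these, draw $b_1,\dots,b_n$ independently, with $b_j$ from the law of $b$ given $a=a_{\iota(j)}$. Then, for $s\in(0,1]$,*
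$$I(a_1,\dots,a_N;\,b_1,\dots,b_n)\le\frac{\mathbb E\,L'(a,b)^s}{s}\sum_{k=N-n+1}^Nk^{-s}.$$
*For $N=n$, the last sum is at most $n^{1-s}(1+\log n)$.*

*Proof.* By the chain rule, the information is at most $\sum_jI(b_j;\,a_1,\dots,a_N,b_{<j},\iota_{<j})$. Let $A$ be the set of the $k=N-j+1$ indices not used by $\iota_{<j}$. Given the listed variables, $b_j$ has density $k^{-1}\sum_{i\in A}L'(a_i,\cdot)$ with respect to its marginal. So the $j$th term equals
$$\mathbb E\log\Big(\frac1k\sum_{i\in A}L'(a_i,b_j)\Big).$$
Given $\iota$, $a_{\iota(j)}$ and $b_j$, each summand with $i\ne\iota(j)$ has mean $1$. By Jensen's inequality, the term is at most $\mathbb E\log(1+L'(a,b)/k)$. Now use $\log(1+x)\le x^s/s$. The last claim follows from $k^{-s}\le n^{1-s}/k$. ∎

*Proof of Theorem 2.* For a unit vector $v$, take $\Sigma_v=I-\frac12vv^\top$, and first take $\nu=\mathcal N(0,\frac12vv^\top)$. Each database then has law $\gamma^{\otimes n}$. The two records of a user are jointly Gaussian, with correlation $(1+\rho)/2$ along $v$ and $\rho$ in the other directions.

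By (16), applied to each direction, the pair density satisfies $\mathbb EL'^{s_*}\le C\,\mathbb E_qL^{s_*}$. Lemmas 6 and 7 give, for each $v$,
$$\mathrm{KL}\big(\mathrm{law}(X,Y)\,\big\|\,\gamma^{\otimes2n}\big)=I(X;Y)\le d^{E(s_*)+o(1)}=o(d).$$

Choose $e^{cd}$ unit vectors with pairwise inner products in $[-1/2,1/2]$. The corresponding matrices $\Sigma_v$ are at distance at least $\sqrt3/4$ from each other. An estimate with relative error below $1/10$ is within $1/10$ of $\Sigma_v$, so it identifies $v$. By Fano's inequality, this has probability $o(1)$ for at least one $v$.

Finally, condition $\nu$ on $\|m\|\le\log d$. Then (3) holds, and the law of $(X,Y)$ changes by $o(1)$ in total variation. ∎

In a model with $r$ communities, attach to each record its label. The pair density becomes $L'=\mathbf 1\{\sigma=\sigma'\}\,w_\sigma^{-1}L(z,z')$. Therefore
$$\mathbb EL'^s\le r\,\mathbb E_qL^s\qquad(0<s\le1).\tag{17}$$

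*Proof of Proposition 1.* We use auxiliary shared labels, as in [13]. Give each user an independent uniform sign, and attach it to both labeled records. This at most doubles (17). Since $\beta<2\kappa$, we have $E(s)<\kappa$ for small $s>0$. By Lemma 7, the two augmented databases have mutual information $I_0=o(n)$.

Let $\hat\pi$ be an estimator that does not see the signs. Let $V$ be the sum over $i$ of the sign in row $i$ of $X$ times the sign in row $\hat\pi(i)$ of $Y$. Then $\mathbb EV$ is the expected number of correctly matched users.

Under the product of the laws of the two databases, $V$ is a sum of $n$ independent signs. The variational formula for relative entropy gives $\lambda\,\mathbb EV\le I_0+\lambda^2n/2$ for all $\lambda>0$. Hence $\mathbb EV\le\sqrt{2nI_0}=o(n)$. ∎

## VIII. Proof of Theorem 3: Achievability of Efficient Community Recovery

We would like to estimate $\Sigma$ without the users being classified, but we cannot locate their rows in $Y$. Random subsampling and a median avoid this problem.

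Write $[M]_r$ for a best rank-$r$ approximation of a symmetric matrix $M$, obtained by keeping $r$ eigenvalues of largest modulus. The algorithm is as follows.

1. Repeat $\lceil\log^2n\rceil$ times, independently. Compute $\hat S$ and $\hat\Sigma$ as in Section VI with $\alpha=1/10$, and set
$$\hat F:=\hat\Sigma^{-1/2}\big[I-\hat\Sigma^{1/2}\hat S^{-1}\hat\Sigma^{1/2}\big]_r\,\hat\Sigma^{-1/2}.$$
2. For each $i,j$, let $\hat d_{ij}$ be the median of $(x_i-x_j)^\top\hat F(x_i-x_j)$ over the rounds.
3. Among the first $\lceil\log n\rceil$ rows of $X$, choose a maximal set of *anchors* with pairwise $\hat d_{ij}>\log n$.
4. Assign each row $i$ to the anchor $j$ that minimizes $\hat d_{ij}$.

Each round takes $O(n^2d)$ operations. The algorithm is invariant under invertible linear maps, so we now assume $\Sigma=I$. Then
$$S=I+\sum_kw_k\mu_k\mu_k^\top,\qquad\|\mu_k\|^2\le R.$$
The matrix $F:=I-S^{-1}$ has rank at most $r$ and satisfies $0\preceq F\preceq I$.

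*Step 1: the distances are accurate.* By Section VI, w.o.p. every round has $\hat\Sigma=I+O(d^{-c})$ and $\hat S^{-1}=S^{-1}+O(d^{-c})$. Since $F$ has rank at most $r$, it follows that $\|\hat F-F\|=O(d^{-c})$. Also, $\hat F-F$ has rank at most $2r$.

Fix $i\ne j$. A round keeps none of the four records of users $i$ and $j$ with probability $0.9^4>0.65$. W.o.p. this happens in more than $60\%$ of the rounds. In such a round, given the set of kept records, $x_i-x_j$ is independent of $\hat F$. Its inner product with each of the at most $2r$ relevant unit eigenvectors of $\hat F-F$ is then $\tilde O(1)$. So, w.o.p.,
$$\big|\hat d_{ij}-\|F^{1/2}(x_i-x_j)\|^2\big|\le1\qquad\text{for all }i,j.\tag{18}$$

*Step 2: the embedding keeps the separation.* Write $F^{1/2}x_i=F^{1/2}\mu_{\sigma_i}+\xi_i$, where $\xi_i\sim\mathcal N(0,F)$. Put $\delta_{kl}:=F^{1/2}(\mu_l-\mu_k)$. From $w_k\mu_k\mu_k^\top\preceq S$ we get $\mu_k^\top S^{-1}\mu_k\le1/w_0$. Thus, for $k\ne l$ and large $n$,
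$$\|\delta_{kl}\|^2\ge\Delta^2-4/w_0\ge(8+\epsilon/2)\log n.\tag{19}$$

*Step 3: every row is assigned correctly.* Since $F\preceq I$ has bounded rank, the following hold with probability $1-o(1)$:

- The first $\lceil\log n\rceil$ rows meet every community, and each has $\|\xi_i\|\le(\log n)^{1/4}$.
- Every row has $\|\xi_i\|=O(\sqrt{\log n})$.
- For all $i$ and $k\ne l$, we have $2\langle\xi_i,\delta_{kl}\rangle\le\|\delta_{kl}\|\sqrt{(8+\epsilon/4)\log n}$.

By the first property, (18) and (19), there is exactly one anchor $j_k$ in each community $k$. If $\sigma_i=k$ and $l\ne k$, then
$$\hat d_{ij_l}-\hat d_{ij_k}\ge\|\delta_{kl}\|^2-2\langle\xi_i,\delta_{kl}\rangle-O\big(\|\delta_{kl}\|(\log n)^{1/4}\big).$$
By (19) and the third property, this is positive for large $n$. ∎

## IX. Proof of Theorem 4: Low-Degree Impossibility

Put $s:=s_*$. By Lemma 6, we can fix $\lambda\in(1,\kappa)$ so close to $\kappa$ that
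$$\kappa-s\lambda+\beta s(1+s)/2<1.\tag{20}$$
Let $\Lambda:=d^\lambda$. Note that $\lambda>\beta/2$, because $\beta<2$. All statements below are for large $d$.

### A. A Truncated Pair Law

Define
$$\mathcal X:=\{x:|\|x\|^2-d|\le d^{2/3}\},\qquad \mathcal E:=\{(x,y)\in\mathcal X^2:L(x,y)\le\Lambda\},\qquad \tilde q:=q(\,\cdot\mid\mathcal E).$$
The law $\tilde q$ is symmetric. Let $\tilde\gamma$ be its marginal, and let $K\phi(x):=\mathbb E_{\tilde q}[\phi(y)\mid x]$. This is a self-adjoint operator on $L^2(\tilde\gamma)$.

**Lemma 8.** *Uniformly on $\mathcal X$, we have $d\tilde\gamma/d\gamma=1+o(1)$. Moreover, $\tilde q\le2q$ and $\tilde q\le2\Lambda\,\tilde\gamma\otimes\tilde\gamma$. The operator $K$ has norm at most $1/2$ on functions of mean zero.*

*Proof.* We have $\gamma(\mathcal X^c)\le e^{-cd^{1/3}}$. On $\mathcal X^2$,
$$\log L(x,y)=\frac{\rho\langle x,y\rangle}{1-\rho^2}-\frac{d\rho^2}2+o(1).$$
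Fix $x\in\mathcal X$. Under $q$, the vector $y$ has law $\mathcal N(\rho x,(1-\rho^2)I)$. With probability $1-o(1)$, uniformly in $x$, it lies in $\mathcal X$ and satisfies $\rho\langle x,y\rangle=d\rho^2+o(\log d)$. In that case $L=d^{\beta/2+o(1)}\le\Lambda$. Hence
$$\sup_{x\in\mathcal X}q(\mathcal E^c\mid x)=o(1),\tag{21}$$
which proves the claims about the measures.

Let $\phi,\psi\in L^2(\tilde\gamma)$ have mean zero and norm one, and extend them by zero outside $\mathcal X$. Under $\gamma$ they have means $o(1)$ and norms $1+o(1)$. The maximal correlation of $q$ is $\rho$, so $\mathbb E_q[\phi(x)\psi(y)]=o(1)$. By (21) and Cauchy–Schwarz, the contribution of $\mathcal E^c$ to this expectation is also $o(1)$. Thus $\langle\phi,K\psi\rangle=o(1)$, uniformly in $\phi$ and $\psi$. ∎

Let $\|\cdot\|_0$ denote the $L^2$ norm when all variables are independent with law $\tilde\gamma$. In $L^2(\tilde\gamma\otimes\tilde\gamma)$, let $\Pi$ project onto the orthogonal complement of the additive functions $\phi(x)+\psi(y)$. Define three quadratic forms on $L^2(q)$:
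$$\mathsf A(g):=\|g\|_q^2,\qquad \mathsf B(g):=\|\Pi g\|_0^2,\qquad \mathsf N:=\mathsf A+\Lambda\mathsf B.$$
For each $d$ they are bounded, since $L$ is bounded below on the compact set $\mathcal X^2$. We identify such forms with positive semidefinite operators. In particular, their tensor products are monotone in each factor.

We claim that
$$\|g\|_0^2\le9\,\mathsf N(g).\tag{22}$$
Indeed, on $\mathcal X^2$ write $g=g_0+\Pi g$ with $g_0$ additive. The bound on $K$ gives $\|g_0\|_0^2\le2\|g_0\|_{\tilde q}^2$. By Lemma 8,
$$\|g_0\|_{\tilde q}^2\le2\|g\|_{\tilde q}^2+2\|\Pi g\|_{\tilde q}^2\le4\,\mathsf N(g).$$
Since $\|g\|_0^2=\|g_0\|_0^2+\mathsf B(g)$, (22) follows.

### B. The Switching Inequality

**Lemma 9.** *There is an absolute constant $C_0$ with the following property. Suppose that $g\in L^2(q)$ and $G\in L^2(q^{\otimes2})$ satisfy, almost everywhere,*
$$g(x,y)+g(x',y')+G(x,y;x',y')=g(x,y')+g(x',y)+G(x,y';x',y).\tag{23}$$
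*Then $\mathsf B(g)\le C_0\,\mathsf N^{\otimes2}(G)$.*

*Proof.* Let $(x,y')$ and $(x',y)$ be independent, each with law $\tilde q$. Then $(x,y)$ has law $\tilde\gamma\otimes\tilde\gamma$. Apply the operator $\mathcal C:=\Pi\,\mathbb E[\,\cdot\mid x,y]$ to each term of (23).

- The term $g(x,y)$ becomes $\Pi g$.
- The term $g(x',y')$ becomes $((K\otimes K)\Pi g)(y,x)$. Its norm is at most $\frac14\|\Pi g\|_0$.
- The terms $g(x,y')$ and $g(x',y)$ vanish, because their conditional expectations depend on only one of $x,y$.
- The term $G(x,y';x',y)$ becomes a function of norm at most $\|G\|_{\tilde q\otimes\tilde q}\le2\,\mathsf N^{\otimes2}(G)^{1/2}$.

It remains to treat $G(x,y;x',y')$. Take its Hoeffding decomposition $G=\sum_JG_J$ in $L^2(\tilde\gamma^{\otimes4})$, where $J\subseteq\{x,y,x',y'\}$. Call $\{x,y\}$ and $\{x',y'\}$ the *slots*, and call $\{x,y'\}$ and $\{x',y\}$ the *links*. Suppose that $J$ contains $a(J)$ slots and $b(J)$ links.

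The map $G\mapsto G_J$ is a tensor product of two orthogonal projections, one for each slot. For a slot contained in $J$, the projection is $\Pi$, and we use $\mathsf B\le\mathsf N/\Lambda$. For any other slot we use (22). This gives
$$\|G_J\|_0^2\le81\,\Lambda^{-a(J)}\,\mathsf N^{\otimes2}(G).$$
By Lemma 8, the variables in $J$ have joint density at most $(2\Lambda)^{b(J)}$ with respect to $\tilde\gamma^{\otimes J}$. Therefore
$$\|\mathcal CG_J\|_0^2\le324\,\Lambda^{b(J)-a(J)}\,\mathsf N^{\otimes2}(G).$$

If $|J|\ge3$, then $a(J)=b(J)$. If $|J|\le2$, then $b(J)=0$ unless $J$ is a link. If $J$ is a link, then $\mathbb E[G_J\mid x,y]$ depends on only one of $x,y$, so $\mathcal CG_J=0$. Summing over the $16$ sets $J$, we conclude that
$$\tfrac34\|\Pi g\|_0\le(2+16\cdot18)\,\mathsf N^{\otimes2}(G)^{1/2}.\qquad∎$$

Now let $f$ have degree at most $D$. Both $P$ and $Q$ are invariant under separate permutations of the rows of $X$ and of $Y$. Averaging $f$ over these permutations preserves both means and the degree bound, and it does not increase the variance. We may thus assume that $f$ is invariant.

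Then $f(X,Y)=f(X,Y')$ is a symmetric function of the pairs $e_i:=(x_i,y_i')$. Under $Q$, these are independent with law $q$. The Hoeffding decomposition over the pairs is
$$f=\sum_{A\subseteq[n]}f_{|A|}(e_A),\qquad \operatorname{Var}_Qf=\sum_{k\ge1}\binom nk\mathsf A^{\otimes k}(f_k).\tag{24}$$
Here each $f_k$ is symmetric and has mean zero in each argument, and $f_k=0$ for $k>D$.

**Lemma 10.** *If $D<n$ and $2C_0D^2\Lambda\le n$, then for $1\le k\le D$,*
$$\mathsf N^{\otimes k}(f_k)\le2(D/n)^k\operatorname{Var}_Qf.$$

*Proof.* Center $f$ in each of $e_3,\dots,e_{k+1}$, and integrate out the later pairs. With $\mathbf e=(e_3,\dots,e_{k+1})$, the result is
$$f_{k-1}(\mathbf e)+f_k(e_1,\mathbf e)+f_k(e_2,\mathbf e)+f_{k+1}(e_1,e_2,\mathbf e).$$
These operations do not involve the first two pairs. So the result is still invariant under exchanging $y_1'$ and $y_2'$. This says that $f_k(\cdot,\mathbf e)$ and $f_{k+1}(\cdot,\cdot,\mathbf e)$ satisfy (23).

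Apply the square root of $\mathsf N^{\otimes(k-1)}$ in the variables $\mathbf e$, and expand in an orthonormal basis of $L^2(q^{\otimes(k-1)})$. By linearity, each pair of coefficients satisfies (23). Summing Lemma 9 over the basis gives
$$(\mathsf B\otimes\mathsf N^{\otimes(k-1)})(f_k)\le C_0\,\mathsf N^{\otimes(k+1)}(f_{k+1}).$$

We also have the telescoping identity
$$\mathsf N^{\otimes k}=\mathsf A^{\otimes k}+\Lambda\sum_{j=1}^k\mathsf A^{\otimes(j-1)}\otimes\mathsf B\otimes\mathsf N^{\otimes(k-j)}.$$
Since $\mathsf A\le\mathsf N$ and $f_k$ is symmetric, these two facts give
$$\mathsf N^{\otimes k}(f_k)\le\mathsf A^{\otimes k}(f_k)+C_0k\Lambda\,\mathsf N^{\otimes(k+1)}(f_{k+1}).$$
By (24) and $\binom nk\ge(n/D)^k$, the first term is at most $(D/n)^k\operatorname{Var}_Qf$. The lemma follows by downward induction from $f_{D+1}=0$. ∎

### C. Bounding the Signal

Let $\mathcal V$ be the space of polynomials $h(x,y)$ of degree less than $2r$ that satisfy $\mathbb E_q[h\mid x]=\mathbb E_q[h\mid y]=0$. Let $\Pi_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$ in $L^2(q)$.

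**Lemma 11.** *There is $\vartheta=\Lambda^{-s}d^{\beta s(1+s)/2+o(1)}$ such that $\|\Pi_{\mathcal V}g\|_q^2\le\vartheta\,\mathsf N(g)$ for all $g\in L^2(q)$.*

*Proof.* Let $h\in\mathcal V$ have $\|h\|_q=1$. Apply Hölder's inequality with exponent $\log d$ on $h^2$. Hypercontractivity (Lemma 14) and (16) give
$$\mathbb E_q[h^2L^s]\le d^{\beta s(1+s)/2+o(1)}.$$
They also show that the complement of $\mathcal X^2$ contributes at most $e^{-cd^{1/3}}$ to $\mathbb E_qh^2$. So, for some $\vartheta_0$ of the stated form that does not depend on $h$,
$$\mathbb E_q[h^2L\mathbf 1_{\mathcal E}]\le\Lambda\vartheta_0,\qquad \mathbb E_q[h^2\mathbf 1_{\mathcal E^c}]\le\vartheta_0.\tag{25}$$

On $\mathcal X^2$, write $g=g_0+\Pi g$, where $g_0=c_0+\phi(x)+\psi(y)$ and $\phi,\psi$ have mean zero under $\tilde\gamma$. Extend $\phi$ and $\psi$ by zero outside $\mathcal X$. By Lemma 8 and (22), $\|g_0\|_q^2\le C\,\mathsf N(g)$. Since $h$ is orthogonal to additive functions,
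$$\mathbb E_q[hg]=\mathbb E_{\gamma\otimes\gamma}[hL\mathbf 1_{\mathcal E}\,\Pi g]+\mathbb E_q[h\mathbf 1_{\mathcal E^c}(g-g_0)].$$
By Cauchy–Schwarz and (25), the square of the first term is at most $2\Lambda\vartheta_0\mathsf B(g)$. The square of the second is at most $C\vartheta_0\mathsf N(g)$. Take the supremum over $h$. ∎

*Proof of Theorem 4.* Let $\ell_v$ be the density, with respect to $q$, of one pair under $P_v$. In the coordinates (15), $\ell_v=\ell(\langle v,u_+\rangle,\langle v,u_-\rangle)$. Here $\ell$ is the density, with respect to $\mathcal N(0,I_2)$, of a mixture of Gaussians with covariance $\varsigma^2I_2$ and bounded means. A Gaussian integral gives $\|\ell\|^2\le C\varsigma^{-2}=d^{o(1)}$, where the norm is that of $L^2(\mathcal N(0,I_2))$.

Let $\ell_j$ and $\ell_{j,v}$ be the Hermite components of degree $j$ of $\ell$ and $\ell_v$. Then $\ell_1=0$, because $\mathbb E\,\Xi=0$. By Lemma 14,
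$$\langle\ell_{j,v},\ell_{j,v'}\rangle_q=\|\ell_j\|^2\langle v,v'\rangle^j.$$
The function $\mathbb E_q[\ell_v\mid x]$ is the density of $\mathsf M_v$ with respect to $\gamma$. By moment matching, its components of degrees $1,\dots,2r-1$ vanish. Conditioning on $x$ preserves Hermite degree, and the same holds for $y$. Hence $\ell_{j,v}\in\mathcal V$ for $1\le j<2r$. For $j\ge2r$, the component $\ell_{j,v}$ is orthogonal to $\mathcal V$.

Define the self-adjoint operator $M:=\vartheta^{-1/2}\Pi_{\mathcal V}+(I-\Pi_{\mathcal V})$, and put $\Psi_v:=M^{-1}(\ell_v-1)$. By Lemma 11 and the preceding paragraph,
$$\|Mg\|_q^2\le2\,\mathsf N(g),\qquad |\langle\Psi_v,\Psi_{v'}\rangle_q|\le\|\ell\|^2\big(\vartheta\langle v,v'\rangle^2+\langle v,v'\rangle^{2r}\big).$$
For independent uniform unit vectors, $\mathbb E\langle v,v'\rangle^{2j}\le(2j/d)^j$. Minkowski's inequality then gives, for $k\le D$,
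$$\big\|\mathbb E_v\Psi_v^{\otimes k}\big\|^2=\mathbb E\langle\Psi_v,\Psi_{v'}\rangle_q^k\le\Big[\|\ell\|^2\Big(\frac{2\vartheta D}d+\Big(\frac{2rD}d\Big)^r\Big)\Big]^k.$$

From (24),
$$\mathbb E_Pf-\mathbb E_Qf=\sum_{k=1}^D\binom nk\big\langle f_k,\mathbb E_v(\ell_v-1)^{\otimes k}\big\rangle=\sum_{k=1}^D\binom nk\big\langle M^{\otimes k}f_k,\mathbb E_v\Psi_v^{\otimes k}\big\rangle.$$
Take $D=\lfloor d^c\rfloor$. Since $\lambda<\kappa$, Lemma 10 applies when $c$ is small. It gives $\|M^{\otimes k}f_k\|^2\le2(2D/n)^k\operatorname{Var}_Qf$. By Cauchy–Schwarz,
$$|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{2\operatorname{Var}_Qf}\,\sum_{k=1}^D\delta_d^{k/2},\qquad \delta_d:=2D\|\ell\|^2\Big(2D\,\frac{n\vartheta}d+(2rD)^r\frac n{d^r}\Big).$$
By (20), $n\vartheta/d$ is polynomially small. So is $n/d^r$, because $r>\kappa$. For small enough $c$ we thus have $\delta_d\le d^{-3c}$, and the theorem follows. ∎

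## X. Proof of Theorem 5: Reduction from a Single Database

*Proof of Lemma 1.* For a unit vector $e$ and $h\in\mathbb R$, the slab $\{x:|\langle e,x\rangle-h|\le1/(4r)\}$ has $\gamma$-measure at most $1/(5r)$. Slabs have VC dimension $O(d)=o(n)$. By the uniform law of large numbers [26], with probability $1-o(1)$ every such slab contains at most $n/(2r)$ rows.

For any direction and any $r$ centers, at least half of the projected rows are then farther than $1/(4r)$ from every center. This gives $W(\sigma)\ge1/(32r^2)$.

Under $\mathsf M_v$, the true labeling has $W(\sigma)\le\frac1n\sum_i\langle v,x_i-m_i\rangle^2$. The right side has mean $\varsigma^2\to0$. ∎

The proof of Theorem 5 is a form of importance sampling, in which the number of trials is exponential in a relative entropy; compare [25].

*Proof of Theorem 5.* By Lemma 6, we can fix $E(s_*)<\theta'<\theta<1$. Put $N:=\lceil d^{\kappa+2}\rceil$. Let $X$ consist of the first $n$ samples, and call the other $N$ samples the *pool*.

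The test performs $\lfloor\exp(d^\theta)\rfloor$ independent trials. In each trial it draws a uniform injection $\iota:[n]\to[N]$, and lets $Y_\iota$ list the selected pool samples in that order. It then runs the given algorithm on $(X,Y_\iota)$ for at most $\mathsf T$ steps. The test declares a mixture if some output labeling $[n]\to[r]$ has $W<1/(32r^2)$. By Lemma 1, its error under $\gamma$ is $o(1)$.

Now suppose that the samples come from $\mathsf M_v$. Let $O$ consist of $v$, all samples and their labels. Let $\mathbb Q$ be the joint law of $O$, of $\iota$ and of the algorithm's random bits in one trial.

Define a second law $\mathbb P$ on the same variables. Under $\mathbb P$, the variables $v$, $\iota$ and the random bits are as before. The labeled pair $(X,Y_\iota)$ is drawn from the correlated model $P_v$, and the remaining pool samples are independent.

Under both laws, given $v$, the rows of $X$ are independent with law $\mathsf M_v$, and so are the pool samples. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the mutual information, given $v$, between the labeled $X$ and the labeled $Y_\iota$. Likewise, the divergence between the marginal laws of $O$ is the mutual information between the labeled $X$ and the labeled pool.

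Apply Lemma 7 and (17) to the first quantity with $s=s_*$, and to the second with $s=1$. Since $\beta<2$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le d^{E(s_*)+o(1)},\qquad \mathrm{KL}(\mathbb P_O\|\mathbb Q_O)\le\frac{n\,d^{\beta+o(1)}}{N-n}=o(1).\tag{26}$$

Let $\mathcal S$ be the event that the trial outputs the true partition. Put $A:=\mathbb P(\mathcal S\mid O)$ and $A':=\mathbb Q(\mathcal S\mid O)$. By assumption, $\mathbb E_{\mathbb P}A\to1$. The chain rule and data processing give
$$\mathbb E_{\mathbb P}\big[A\log(1/A')\big]\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.$$
By Markov's inequality and the first bound in (26), $A'\ge\exp(-d^{\theta'})$ with $\mathbb P$-probability $1-o(1)$. This event depends only on $O$. By the second bound in (26) and Pinsker's inequality, it also has $\mathbb Q$-probability $1-o(1)$.

Given $O$, the trials are independent, and each succeeds with probability $A'$. Since $\theta>\theta'$, some trial outputs the true partition with probability $1-o(1)$. By Lemma 1, the test then declares a mixture with probability $1-o(1)$. ∎

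## XI. Technical Tools

**Lemma 12 (Matrix Bernstein and Khintchine inequalities [27]).**

*(a) Let $M_i$ be independent positive semidefinite $d\times d$ matrices with $\|M_i\|\le B$. Then*
$$\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|=\tilde O\Big(B+\sqrt B\,\Big\|\sum_i\mathbb EM_i\Big\|^{1/2}\Big).$$

*(b) Let $A_i$ be fixed $d_1\times d_2$ matrices, let $\epsilon_i$ be independent uniform signs, and let $p\ge2$. Then*
$$\Big(\mathbb E\Big\|\sum_i\epsilon_iA_i\Big\|^p\Big)^{1/p}\le C_p\sqrt{\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}^{1/2}.$$

The next bound is a standard consequence of part (b).

**Lemma 13 (Matrix Rademacher chaos).** *For $i,j\in[n]$, let $H_{ij}=H_{ji}$ be fixed symmetric $d\times d$ matrices, with $H_{ii}=0$. For $p\ge2$,*
$$\Big(\mathbb E\Big\|\sum_{i,j}\epsilon_i\epsilon_jH_{ij}\Big\|^p\Big)^{1/p}\le C_p\log(nd)\Big(\Big\|\sum_{i,j}H_{ij}^2\Big\|^{1/2}+\max_i\sum_j\|H_{ij}\|\Big).$$

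*Proof.* By decoupling [29], we may replace $\epsilon_j$ by an independent sign $\epsilon_j'$, at the cost of an absolute constant. Let $\mathbf H$ be the block matrix $(H_{ij})$, with block columns $\mathbf H_j$. Apply Lemma 12(b) in $\epsilon$. The resulting norm is
$$\Big\|\sum_i\Big(\sum_j\epsilon_j'H_{ij}\Big)^2\Big\|^{1/2}=\Big\|\sum_j\epsilon_j'\mathbf H_j\Big\|.$$
Apply Lemma 12(b) again, in $\epsilon'$. The claim follows from $\sum_j\mathbf H_j^\top\mathbf H_j=\sum_{i,j}H_{ij}^2$, $\sum_j\mathbf H_j\mathbf H_j^\top=\mathbf H^2$ and $\|\mathbf H\|\le\max_i\sum_j\|H_{ij}\|$. ∎

**Lemma 14 (Gaussian polynomials [28]).**

*(a) A polynomial $h$ of degree at most $j$ in a Gaussian vector satisfies $\|h\|_{L^p}\le(p-1)^{j/2}\|h\|_{L^2}$ for $p\ge2$.*

*(b) Conditioning on a linear function of a centered Gaussian vector maps each Hermite component to the component of the same degree.*

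*(c) Let $z,z'$ be jointly Gaussian standard vectors with $\mathbb Ezz'^\top=aI$. If $h,h'$ have pure Hermite degrees $j,j'$, then $\mathbb E[h(z)h'(z')]=\mathbf 1\{j=j'\}\,a^j\,\mathbb E[h(z)h'(z)]$. In particular, the maximal correlation of $(z,z')$ is $|a|$.*

## References

[1] J. Yang and H. W. Chung, "Exact matching in correlated networks with node attributes for improved community recovery," arXiv:2501.02851, 2025.

[2] M. Z. Rácz and A. Sridhar, "Correlated stochastic block models: Exact graph matching with applications to recovering communities," *NeurIPS*, 2021.

[3] J. Gaudio, M. Z. Rácz, and A. Sridhar, "Exact community recovery in correlated stochastic block models," *COLT*, 2022.

[4] D. Davis, M. Díaz, and K. Wang, "Clustering a mixture of Gaussians with unknown covariance," arXiv:2110.01602, 2021.

[5] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081, 2021.

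[6] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[7] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *STOC*, 2021.

[8] R.-D. Buhai and D. Steurer, "Beyond parallel pancakes: Quasi-polynomial time guarantees for non-spherical Gaussian mixtures," arXiv:2112.05445, 2021.

[9] I. Diakonikolas, D. M. Kane, S. Karmalkar, J. C. H. Lee, and T. Pittas, "On learning parallel pancakes with mostly uniform weights," arXiv:2504.15251, 2025.

[10] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," *COLT*, 2022.

[11] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," *AISTATS*, 2019.

[12] O. E. Dai, D. Cullina, and N. Kiyavash, "Gaussian database alignment and Gaussian planted matching," arXiv:2307.02459, 2023.

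[13] R. Wang and J. Hu, "Shared information governs multi-view planted matching," arXiv:2611.32892, 2026.

[14] A. Bar-Hillel, T. Hertz, N. Shental, and D. Weinshall, "Learning a Mahalanobis metric from equivalence constraints," *J. Mach. Learn. Res.*, vol. 6, 2005.

[15] K. Chaudhuri, S. M. Kakade, K. Livescu, and K. Sridharan, "Multi-view clustering via canonical correlation analysis," *ICML*, 2009.

[16] M. H. DeGroot and P. K. Goel, "Estimation of the correlation coefficient from a broken random sample," *Ann. Statist.*, vol. 8, 1980.

[17] Z. K and B. Nazer, "Detecting correlated Gaussian databases," arXiv:2206.12011, 2022.

[18] S. Jiao, Y. Wu, and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," arXiv:2503.14619, 2025.

[19] R. Tamir, "On correlation detection and alignment recovery of Gaussian databases," arXiv:2211.01069, 2022.

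[20] S. Gong, Y. Wu, and J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186, 2026.

[21] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, "A kernel two-sample test," *J. Mach. Learn. Res.*, vol. 13, 2012.

[22] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[23] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," arXiv:2403.07862, 2024.

[24] B. Even, C. Giraud, and N. Verzelen, "Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables," arXiv:2507.07946, 2025.

[25] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

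[26] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[27] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[28] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[29] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.
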